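\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{Three Moments of a Product: A Short Proof of the\\
Sample Bounds for Reliable Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saved model can replace new training only if local data show that it is
safe to use. For a library of $J$ specialists, \citet{zhang2026carve} proved
that $\Theta(\gamma^{-2}\log(J/\delta))$ cases are necessary and sufficient
to avoid harmful specialists, with confidence $1-\delta$, while reusing some
specialist whenever an improvement of $\gamma$ is available. Their proof
relies on Hoeffding's inequality, relative entropy, data processing, and an
entropy estimate. We give a one-page proof that needs none of these tools.
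Both bounds come from a product of independent factors $1+\lambda X_i$.
Markov's inequality for the product and its reciprocal gives the upper
bound, and Cauchy--Schwarz with its second moment gives the lower bound.
The proof covers the full parameter range, doubles the lower bound, and
replaces $\log(2J/\delta)$ by $\log(J/\delta)$ in the upper bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator who adapts a pretrained policy to many tasks ends up with a
library of adapted copies, called specialists. When another task arrives,
one of them may already outperform the original policy, while others may be
worse. The CARVE framework for chip placement \citep{zhang2026carve} makes
this choice by running the models on a common sample of local cases. Its
main theorem, Theorem~2 of that paper, bounds the number $n^\star$ of cases
needed for a reliable choice. For $J\ge1$ specialists, a detectable
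improvement $0<\gamma\le1/4$, and an error tolerance $0<\delta\le1/4$, it
states that
\begin{equation}
 \frac{\log(J/\delta)}{64\gamma^2}\le n^\star\le
 \left\lceil\frac{8\log(2J/\delta)}{\gamma^2}\right\rceil .
 \label{eq:original}
\end{equation}

The only proof of \eqref{eq:original} known to us is the original one, and
its two halves use separate machinery. The upper bound cites Hoeffding's
inequality \citep{hoeffding1963}, which rests on an analytic estimate for a
moment generating function. The lower bound computes the Kullback--Leibler
(KL) divergence between two samples. It then transfers that divergence to
the final decision by data processing and bounds the result using the binary
entropy. However, the theorem does not ask for an estimate of any mean or
divergence. It only asks how well an improvement below $0$ can be told apart
from an improvement of at least $\gamma$.

We answer that question directly with products of the form
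$\prod_i(1+\lambda X_i)$. Each factor is linear in the data, so the moments
we need follow from one line of algebra. Such a product is the test
statistic in the upper bound and the likelihood ratio in the lower bound.
Both uses are classical, and Section~\ref{sec:related} credits their
sources. This note contributes the following:
\begin{itemize}
\item \textbf{An upper bound without Hoeffding's inequality.}
A difference of squares bounds the reciprocal moment of the product. One
threshold then controls both kinds of error.
\item \textbf{A lower bound without information theory.}
Shifting the loss of the base makes fair coins harmful. The likelihood ratio
then has second moment exactly $(1+16\gamma^2)^n$, and Cauchy--Schwarz
completes the argument.
\end{itemize}

\section{Reliable reuse with a product test}
\label{sec:system}

We keep the setting of \citet{zhang2026carve} unchanged. We first recall
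the requirement and then give the test and the theorem. Logarithms are to
base $e$.

\subsection{Models, cases, and validators}

A library consists of a base $M_0$ and specialists $M_1,\ldots,M_J$.
Model $M$ has loss $\ell(M,z)\in[0,1]$ on case $z$. After the library and
the sample size $n$ have been fixed, cases $Z_1,\ldots,Z_n$ are drawn
independently from an unknown target distribution $P$. The paired
differences and expected improvements are
\[
 D_{j,i}=\ell(M_0,Z_i)-\ell(M_j,Z_i)\in[-1,1],
 \qquad \Delta_j=\E[D_{j,i}],
\]
so that $\Delta_0=0$. We call specialist $j$ \emph{harmful} if $\Delta_j<0$
and \emph{useful} if $\Delta_j\ge\gamma$.

A validator sees the loss of every model on every sampled case and returns
an index $\widehat j\in\{0,\ldots,J\}$. It may also inspect the models and
use a random seed, independent of the sample, whose law does not depend on
$P$. It is \emph{reliable} if, for every library, loss, and target,
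\begin{equation}
 \Pr\!\left[\Delta_{\widehat j}\ge0\ \text{and}\
 \Big(\max_{1\le j\le J}\Delta_j\ge\gamma
 \ \Longrightarrow\ \widehat j\ne0\Big)\right]\ge1-\delta .
 \label{eq:reliable}
\end{equation}
Given $J$, $\gamma$, and $\delta$, we write $n^\star$ for the least $n$ at
which a reliable validator exists.

\subsection{Testing and selecting a specialist}
\label{sec:rule}

\noindent\textbf{Score.}
Set $T=J/\delta$ and $\lambda=\gamma/2$. Specialist $j$ receives the
positive score
\begin{equation}
 W_j=\prod_{i=1}^n(1+\lambda D_{j,i}).
 \label{eq:score}
\end{equation}

\noindent\textbf{Select.}
A specialist passes if $W_j\ge T$. The validator returns the first passing
specialist, or the base if there is none.

\begin{theorem}[Sample size for reliable reuse]
\label{thm:main}
Let $J\ge1$ and $0<\gamma,\delta\le1/4$. Then
\begin{equation}
 \frac{\log(J/\delta)}{32\gamma^2}\le n^\star\le
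 \left\lceil\frac{8\log(J/\delta)}{\gamma^2}\right\rceil .
 \label{eq:main}
\end{equation}
In particular, \eqref{eq:original} holds and
$n^\star=\Theta(\gamma^{-2}\log(J/\delta))$. The upper bound is achieved by
the rule above, which uses only local losses and trains no model.
\end{theorem}

\noindent Proof sketch.
At the stated sample size, a harmful specialist has $\E[W_j]\le1$ and a
useful one has $\E[1/W_j]\le T^{-2}$. By Markov's inequality, each is
misjudged with probability at most $1/T=\delta/J$. Conversely, when all
specialists are harmful, a reliable validator selects some specialist $j$
with probability at most $1/T$. Biasing the loss of $j$ so that it becomes
useful must raise this probability to at least $3/4$. Cauchy--Schwarz
allows this only if $(3/4)^2\le(1+16\gamma^2)^n/T$.
The complete proof is in Appendix~\ref{app:proof}.

\section{Comparison of the proofs}
\label{sec:comparison}

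Table~\ref{tab:comparison} sets our steps beside those in Appendix~E.2 of
\citet{zhang2026carve}. We retain two ideas from their proof. One is the
union bound over specialists. The other is the comparison of a target where
every specialist is harmful with a target where a rarely selected specialist
is the only useful one. All of the estimates are replaced.

\begin{table}[ht]
\centering\small
\caption{Tools used at each step of the two proofs.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
Step & \citet{zhang2026carve} & Appendix~\ref{app:proof}\\
\midrule
Error of one test & Hoeffding's inequality, cited without proof
 & Markov's inequality and a difference of squares\\
Distance between targets & Bernoulli KL formula, additivity, and a bound
 on the logarithm & The exact moment $(1+16\gamma^2)^n$\\
From sample to decision & Nonnegativity of KL, chain rule, and data
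 processing & Cauchy--Schwarz\\
Extracting $\log(J/\delta)$ & Binary KL and the maximum of the binary
 entropy & $(3/4)^2>1/2$ and $T\ge4$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Upper bound.}
The original upper bound is already short once Hoeffding's inequality is
granted. Ours is no longer and leaves no such inequality to be proved. It
also needs no confidence radius. Its only analytic input is $1+x\le e^x$.

\paragraph{Lower bound.}
Most of the saving is in the lower bound, where the single display
\eqref{eq:cs} does the work of the whole divergence argument. Randomized
validators need no separate step. Our base has loss $1/2-\gamma$ instead of
$1/2$, which lets the reference target be uniform and clears the
denominators from the likelihood ratio.

\section{Related Works}
\label{sec:related}

The problem and the bounds \eqref{eq:original} are due to
\citet{zhang2026carve}. The score \eqref{eq:score} is the wealth of a
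gambler who stakes a constant fraction on each case. Testing a bounded mean
with this wealth, including the control of false approvals by its
expectation, is standard \citep{hendriks2018,waudbysmith2024}. The same
products are the weights of the Prod algorithm \citep{cesabianchi2007}.
Bounding the lower tail of $W_j$ by a negative moment is the method of
\citet{chernoff1952} applied to $\log W_j$, and \citet{forre2026} studies
the type-II error of such tests in general. \citet{qiao2026} use mixtures of
these products to certify policies from a fixed library. They consider
sequential sampling under a safety constraint and prove their lower bound
with KL divergence.

Second moments of likelihood ratios are the basis of the $\chi^2$ method for
minimax lower bounds \citep{tsybakov2009,guntuboyina2011}. The closest
general statement to our step \eqref{eq:cs} is the $\chi^2$ form of Fano's
inequality for arbitrary events in \citet{gerchinovitz2020}, which they
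derive through data processing. Our step is an uncentered version of it for
one event. \citet{venkataramanan2018} and \citet{baraud2018} also replace
Fano's inequality by short moment arguments, for the error averaged over
hypotheses. We claim no new general inequality. Our contribution is the
choice of test and hard instance that reduces both halves of this theorem to
elementary moment computations, with no loss in the constants.

\section{Conclusion}

The sample bounds for reliable reuse follow from three moments of a product
of linear factors. The first moment excludes harmful specialists, the
reciprocal moment detects useful ones, and the second moment limits every
validator. The resulting bounds are slightly stronger than the original
ones, although a constant factor still separates them. As in the original
theorem, they concern the worst case for a fixed library, independent cases,
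and bounded losses.

\begin{thebibliography}{99}
\small

\bibitem[Baraud(2018)]{baraud2018}
Y.~Baraud. About the lower bounds for the multiple testing problem.
arXiv:1807.05410, 2018.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis
based on the sum of observations. \emph{Annals of Mathematical Statistics},
23(4):493--507, 1952.

\bibitem[Forr\'e(2026)]{forre2026}
P.~Forr\'e. The type-II error of test supermartingales: e-power versus the
Chernoff--Stein exponent. arXiv:2609.27765, 2026.

\bibitem[Gerchinovitz et~al.(2020)]{gerchinovitz2020}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz. Fano's inequality for random
variables. \emph{Statistical Science}, 35(2):178--201, 2020.

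\bibitem[Guntuboyina(2011)]{guntuboyina2011}
A.~Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and
applications. \emph{IEEE Transactions on Information Theory},
57(4):2386--2399, 2011.

\bibitem[Hendriks(2018)]{hendriks2018}
H.~Hendriks. Test martingales for bounded random variables.
arXiv:1801.09418, 2018.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Qiao et~al.(2026)]{qiao2026}
X.~Qiao, Y.~Lin, X.~Wang, and T.~Yao. Safe policy selection: When to stop
and what it costs. arXiv:2612.32073, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}, Chapter~2.
Springer, 2009.

\bibitem[Venkataramanan and Johnson(2018)]{venkataramanan2018}
R.~Venkataramanan and O.~Johnson. A strong converse bound for multiple
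hypothesis testing, with applications to high-dimensional estimation.
\emph{Electronic Journal of Statistics}, 12(1):1126--1149, 2018.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudbysmith2024}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables
by betting. \emph{Journal of the Royal Statistical Society, Series B},
86(1):1--27, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026carve}
J.~Zhang, H.~Sun, Y.~Xu, V.~Aggarwal, and Z.~Wan. CARVE: Breaking data
barriers in chip placement by harnessing reusable expertise.
arXiv:2609.33106, 2026.

\end{thebibliography}

\clearpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Throughout, $T=J/\delta\ge4$.

\subsection{Upper bound}

Use the rule of Section~\ref{sec:rule} with $\lambda=\gamma/2$ and
$n=\lceil8\gamma^{-2}\log T\rceil$, so that $n\lambda^2\ge2\log T$.

\paragraph{Reject a harmful specialist.}
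If $\Delta_j<0$, independence of the cases gives
$\E[W_j]=(1+\lambda\Delta_j)^n\le1$. By Markov's inequality,
$\Pr(W_j\ge T)\le1/T$.

\paragraph{Accept a useful specialist.}
For $|x|\le1$,
\[
 \frac1{1+\lambda x}=\frac{1-\lambda x}{1-\lambda^2x^2}
 \le\frac{1-\lambda x}{1-\lambda^2}.
\]
If $\Delta_j\ge\gamma=2\lambda$, independence and
$1-2\lambda^2\le(1-\lambda^2)^2$ therefore give
\[
 \E[1/W_j]\le\left(\frac{1-2\lambda^2}{1-\lambda^2}\right)^{n}
 \le(1-\lambda^2)^n\le e^{-n\lambda^2}\le T^{-2}.
\]
By Markov's inequality, $\Pr(W_j<T)\le T\,\E[1/W_j]\le1/T$.

\paragraph{Add the errors.}
No specialist is both harmful and useful. Hence, with probability at least
$1-J/T=1-\delta$, every harmful specialist fails and every useful one
passes. On that event $\Delta_{\widehat j}\ge0$, and $\widehat j\ne0$ if a
useful specialist exists. This is \eqref{eq:reliable}, so $n^\star\le n$.

\subsection{Lower bound}

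Fix any reliable validator that uses $n$ cases.

\paragraph{Make fair coins harmful.}
Let a case be a sign vector $z=(z(1),\ldots,z(J))\in\{-1,1\}^J$. For
$1\le j\le J$, define losses and targets by
\[
 \ell(M_0,z)=\tfrac12-\gamma,\qquad
 \ell(M_j,z)=\tfrac12\big(1-z(j)\big),\qquad
 P_0(z)=2^{-J},\qquad
 P_j(z)=2^{-J}\big(1+4\gamma z(j)\big).
\]
Since $\gamma\le1/4$, the losses lie in $[0,1]$ and each $P_j$ is a
probability distribution. Specialist $k$ has improvement
$\Delta_k=\frac12\E[Z(k)]-\gamma$. Under $P_0$ all coordinates have mean
zero, so every specialist is harmful and \eqref{eq:reliable} demands the
output $0$. Under $P_j$ coordinate $j$ has mean $4\gamma$ and the others
have mean zero. Thus $j$ is useful, the rest are harmful, and
\eqref{eq:reliable} demands the output $j$.

\paragraph{Choose a rarely selected specialist.}
Write $\Pr_j$ and $\E_j$ for probability and expectation over the sample
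and the seed when the target is $P_j$. Since
$\Pr_0(\widehat j\ne0)\le\delta$, there is a $j\ge1$ for which the event
$A=\{\widehat j=j\}$ has $\Pr_0(A)\le\delta/J=1/T$. On the other hand,
$\Pr_j(A)\ge1-\delta\ge3/4$.

\paragraph{Apply Cauchy--Schwarz.}
The seed has the same law under both targets, so the density of $\Pr_j$
with respect to $\Pr_0$ is $L=\prod_{i=1}^n\big(1+4\gamma Z_i(j)\big)$.
Under $\Pr_0$ the $Z_i(j)$ are independent fair signs, so
$\E_0[L^2]=(1+16\gamma^2)^n$. Hence
\begin{equation}
 \frac12<{\Pr}_j(A)^2=\big(\E_0[L\mathbf 1_A]\big)^2
 \le\E_0[L^2]\,{\Pr}_0(A)\le\frac{e^{16\gamma^2n}}{T}.
 \label{eq:cs}
\end{equation}
Because $T\ge4$, this gives $e^{16\gamma^2n}>T/2\ge\sqrt T$. Taking
logarithms yields $n\ge\log T/(32\gamma^2)$, the lower bound in
\eqref{eq:main}. \qed

\end{document}
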